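# On the size and shape of large deviations for log-correlated fat tailed variables, with application to the multifractal random walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of independent lognormal variables becomes large through a single term. We determine what replaces this rule when the logarithms of the variables form a log-correlated Gaussian field, on a lattice of any dimension and for any subcritical intermittency. For all deviations much larger than the mean, we obtain the probability up to a factor $1+o(1)$ and describe how the deviation is realized. As it grows, it is carried in turn by the whole sample, by a mesoscopic burst, by a microscopic cluster and by one variable. The shape of the burst is universal: it is the unit volume Liouville measure on the sphere with three marked points. The same limit holds for continuum Gaussian multiplicative chaos on a cube, conditioned on a large mass.

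We apply this to the lognormal multifractal random walk with intermittency $\lambda^2<1/2$ and integral time $T$, observed for $N\le T$ steps, $N\to\infty$. Given an excursion $z\gg\sqrt N$, the inverse participation ratio of the returns vanishes if and only if $z\le T^{1-\lambda^2+o(1)}$. It tends to one if and only if $z$ outgrows every power of $T$. For independent returns with the same marginal law, it already tends to one at $z=\sqrt N\,T^{\epsilon}$.

---

For the usual fat tailed laws, a large value of a sum of independent variables is due to one big jump [1]. Filiasi, Livan, Marsili, Peressi, Vesselli and Zarinelli [2] tested this prediction on stock prices. They found that it holds for reshuffled returns, but that in the true time order the largest excursions are among the least concentrated. They reproduced the effect by simulating the multifractal random walk (MRW) [3], and concluded that the scarcity of jumps is the fact in need of explanation. Their simulations leave open whether correlations remove the concentration or only delay it, and what takes the place of the jump.

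We answer both questions for the MRW, as a special case of a theorem on log-correlated fields. The new feature is that the condensate has a size, which is selected by the deviation and can lie anywhere between one site and the whole sample.

Previous precise results mostly concern the continuum limit, Gaussian multiplicative chaos [4, 5]. The power law tail of its mass was obtained by Barral and Jin [6], by Rhodes and Vargas [7], and in any dimension by Wong [8], under a decomposition condition on the covariance that he conjectured to be unnecessary. Keating and Wong [9] computed critical moments in the presence of a cutoff, and suggested that the power law survives for deviations that are not too large.

Conditional laws are known when extra structure is available. Chen, de Raphélis and Ma [10] treat the branching random walk. For the planar free field, related conditionings produce quantum surfaces [11, 12]. Cutoff effects on multifractal tails are discussed in [13], and finite horizon effects for perpetuities in [14]. Our theorem assumes no tree structure, Markov property or exact scaling, and it allows any relation between the sample size, the correlation length $T\ge N$ and a deviation much larger than the mean.

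Section 1 states the theorem and its consequences for chaos, including Wong's conjecture. Section 2 proves it. Section 3 deals with price excursions.

## 1. Large deviations for log-correlated variables

Fix $d\ge1$ and $0<\gamma<\sqrt{2d}$, and put
$$p=\frac{2d}{\gamma^2}>1,\qquad \mu=d-\frac{\gamma^2}2,\qquad \psi(\alpha)=\frac{\gamma^2}{2}(\alpha-1)(\alpha-p).$$
Let $T\ge N$, and let $X$ be a centred Gaussian field on $\Lambda=\{1,\dots,N\}^d$ with covariance
$$K_{ij}=\log T-g(i-j)+f(i/T,j/T)+o(1),\tag{1}$$
uniformly as $N\to\infty$. Here $f$ is a fixed continuous function on $[0,1]^{2d}$. The fixed function $g$ on $\mathbb Z^d$ satisfies $g(i)-\log|i|\to0$ at infinity and $g(i)>g(0)$ for $i\neq0$.

For a centred Gaussian $H$, write ${:}e^{H}{:}=e^{H-\operatorname{Var}H/2}$. Our variables, their sum and their weights are
$$m_i={:}e^{\gamma X_i}{:}\,,\qquad M=\sum_{i\in\Lambda}m_i,\qquad \nu_i=m_i/M .$$
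We study the event
$$\mathcal E=\{VM>x\},\qquad N\to\infty,\quad x/N^d\to\infty .\tag{2}$$
The multiplier $V>0$ is independent of $X$ and has a fixed law with some finite exponential moment. The main cases are $V=1$ and, for the MRW, a squared normal variable.

### 1.1 Bursts and phase transitions

A rough count introduces the relevant quantities. Put $y=\log(x/T^d)$ and $v_n=\log(T/n)$. The average of $X$ over a block of side $n$ has variance about $v_n$. The probability that this average is high enough for the block to carry a mass $x$ is of order
$$\Pi(n)=\frac{e^{-\gamma^2\theta_n^2v_n/2}}{\gamma\theta_n\sqrt{2\pi v_n}},\qquad \theta_n=\frac12+\frac{\log(x/n^d)}{\gamma^2v_n}=p+\frac{y-\mu v_n}{\gamma^2v_n}.$$
Multiplying by the number of blocks and completing the square gives the identity
$$\Big(\frac Nn\Big)^d\Pi(n)=\Big(\frac NT\Big)^d e^{-py}\,\frac{W(v_n)}{\theta_n},\qquad W(v)=\frac{e^{-(y-\mu v)^2/2\gamma^2v}}{\gamma\sqrt{2\pi v}}.\tag{3}$$
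For $y>0$, $\mu W$ is a probability density on $(0,\infty)$. As $y\to\infty$ it becomes Gaussian, with mean $y/\mu$ and variance $\gamma^2y/\mu^3$. The scales that the sample actually contains form the interval $J=[\log(T/N),\log T]$.

Accordingly, let $n_*$ be $Te^{-y/\mu}$ truncated to $[1,N]$, and put $v_*=v_{n_*}$ and $\theta_*=\theta_{n_*}$. Then $\theta_*=p$ unless the truncation acts. Truncation at $N$ gives $\theta_*<p$, and truncation at $1$ gives $\theta_*>p$.

Since $y+dv_N\to\infty$ by (2), we have $v_*\to\infty$ and eventually $\theta_*\ge1/2$. After passing to a subsequence, we may therefore always assume $\theta_*\to\theta\in[1/2,\infty]$.

### 1.2 The result in the general case

For a probability measure $\rho$ on $\mathbb R^d$, let $U(u)=\int\log|u-u'|\,\rho(du')$ and $\kappa=\int U\,d\rho$. Let $G$ be the centred Gaussian field with covariance
$$C(u,u')=-\log|u-u'|+U(u)+U(u')-\kappa .$$
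Given a finite set $A$, define the chaos measure
$$L(du)=\exp\Big\{\gamma^2\sum_{a'\in A}C(u,a')-\gamma^2(\theta-1)(U(u)-\kappa)\Big\}\,{:}e^{\gamma G(u)}{:}\,du .\tag{4}$$
Each finite $\theta$ comes with a measure $L$ and a number $q$ of marked points.

- For $\theta<p$, take $q=0$ and use (4) on $[0,1]^d$, with $\rho$ uniform and $A=\emptyset$.
- For $\theta=p$, take $q=2$ and use (4) on $\mathbb R^d$, with $\rho\propto(1+|u|^2)^{-d}du$ and $A=\{0,e\}$. Here $e$ is an independent uniform unit vector, and $U(u)=\frac12\log(1+|u|^2)$.
- For $\theta>p$, take $q=1$ and $L_i=\exp\{\gamma G_i-\theta\gamma^2(g(i)-g(0))\}$ on $\mathbb Z^d$. Now $G$ is centred Gaussian with $G_0=0$ and $\mathbb E(G_i-G_j)^2=2(g(i-j)-g(0))$.

We write $|L|$ for the total mass, and $\widehat L$ for $L/|L|$ under the law biased by $|L|^{\theta-q}$. The proof shows that $0<\mathbb E|L|^{\theta-q}<\infty$.

**Theorem 1.** *Assume (1), (2) and $\theta_*\to\theta$. Draw two sites $a,b$ independently from $\nu$. For finite $\theta$ put $h_a=\exp\{\frac12\gamma^2\theta(\theta-1)f(a/T,a/T)\}$. All limit laws below are conditional on $\mathcal E$.*

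**(I) The whole sample, $\theta<p$.** *We have $\sum_i\nu_i\delta_{i/N}\Rightarrow\widehat L$, and*
$$\mathbb P(\mathcal E)\sim h_0\,e^{-\gamma^2\theta(\theta-1)\kappa/2}\;\mathbb EV^\theta\;\mathbb E|L|^\theta\;\Pi(N).$$

**(II) One burst, $\theta=p$.** *There is $c\in(0,\infty)$, depending only on $d$ and $\gamma$, such that*
$$\mathbb P(\mathcal E)\sim c\;\mathbb EV^p\;T^{d(p-1)}x^{-p}\sum_{a\in\Lambda}h_a\int_J\mu W(v)\,dv .\tag{5}$$
*The size $n=|a-b|$ satisfies $n\to\infty$ and $n/N\to0$ in probability, and*
$$\sum_i\nu_i\,\delta_{(i-a)/n}\Rightarrow\widehat L .$$
*Up to $o(1)$ in Kolmogorov distance, $\log(T/n)$ has density proportional to $W$ on $J$. Up to $o(1)$ in total variation, $a$ has law proportional to $h_a$. Location, size and shape are asymptotically independent.*

**(III) One cluster, $p<\theta<\infty$.** *We have $(\nu_{a+i})_i\Rightarrow\widehat L$ in $\ell^1(\mathbb Z^d)$, and*
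$$\mathbb P(\mathcal E)\sim\mathbb E|L|^{\theta-1}\sum_{a\in\Lambda}\mathbb P(Vm_a>x),\qquad \mathbb E|L|^{\theta-1}>1 .$$

**(IV) One jump, $\theta=\infty$.** *We have $\max_i\nu_i\to1$ in probability, and $\mathbb P(\mathcal E)\sim\sum_a\mathbb P(Vm_a>x)$.*

*In (I), with $n=N$, and in (II), the sums $n^{(k-1)(d-k\gamma^2/2)}\sum_i\nu_i^k$ with $1<k<\sqrt p$ converge in law, jointly with the shape, to finite positive limits. In (I)–(III), $V$ is asymptotically independent of the other listed variables, and its limit law is the original one biased by $V^\theta$.*

For fixed $N$ and $V=1$, the tail estimate in (IV) is due to Asmussen and Rojas-Nandayapa [15].

### 1.3 Relation to multiplicative chaos and Liouville theory

In regime (II), put $C(u,\infty)=U(u)-\kappa$. Since $p\gamma^2=2d$, formula (4) becomes
$$L(du)\propto e^{\gamma^2[C(u,0)+C(u,e)+C(u,\infty)]}\,{:}e^{\gamma G(u)}{:}\,\rho(du).$$
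In stereographic coordinates, $\rho$ is the uniform measure on the $d$-sphere and $G$ is the log-correlated field with zero spherical mean. The bias $|L|^{p-2}$ makes $\widehat L$ the unit volume Liouville measure with three insertions of weight $\gamma$.

For $d=2$ this is the measure of [16], which is the unit area quantum sphere [12]. For $d=1$ it is the boundary measure of the unit length disc of [17], with coupling $\sqrt2\gamma$. Two insertions are the sampled points. The third is created by the conditioning.

**Corollary 2.** *(a) Let $\mathcal M$ be the $\gamma$-chaos of a field on a bounded domain $D$ with covariance $-\log|u-u'|+f(u,u')$, where $f$ is continuous on $\overline D\times\overline D$. For open $O\subset D$ and continuous $\varphi\ge0$ on $\overline D$,*
$$\lim_{t\to\infty}t^p\,\mathbb P\Big(\int_O\varphi\,d\mathcal M>t\Big)=c\int_O\varphi(u)^pe^{d(p-1)f(u,u)}du .$$

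*(b) Let $D$ be the unit cube. Condition on $|\mathcal M|>t$, and sample $a,b$ from $\mathcal M/|\mathcal M|$. As $t\to\infty$, the following converge jointly to independent limits:*

- *the point $a$, to the law with density proportional to $e^{d(p-1)f(u,u)}$;*
- *the variable $(\mu\log|a-b|+\log t)/\sqrt{\gamma^2\mu^{-1}\log t}$, to a standard normal;*
- *the image of $\mathcal M/|\mathcal M|$ under $u\mapsto(u-a)/|a-b|$, to $\widehat L$.*

*(c) For the lattice model with $T=N$, as $N,t\to\infty$ in any manner,*
$$t^p\,\mathbb P(M>tN^d)=c\int_{[0,1]^d}e^{d(p-1)f(u,u)}du\;\;\Phi\Big(\frac{\mu\log N-\log t}{\gamma\sqrt{\log N}}\Big)+o(1),$$
*where $\Phi$ is the standard normal distribution function.*

The proof is in Appendix B. Part (a) is the conjecture in [8, Section 1.3]. Part (c) gives, for lattice cutoffs, the exact range of the power law suggested in [9, Section 1.3]. Comparing (a) with [8, Theorem 1.1 and Corollary 1.3] identifies the constant in dimension one:
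$$c=(2\pi)^{p-1}\,\Gamma(1-1/p)^{-p}\qquad(d=1).\tag{6}$$

## 2. Derivation

Rhodes and Vargas [7] locate a large mass by sampling one point from it. We sample two, so that their distance also gives the size. We then condition on the average of the field at that location and size. This one Gaussian variable accounts for the rarity of $\mathcal E$, and what remains has uniformly bounded moments.

Throughout, $\lesssim$ and $O(1)$ hide constants independent of $N,T,x$ and of the sites. We use two facts about chaos, which are derived from standard results in Appendix A.

**Lemma 3.** *(a) Let $D\subset\mathbb Z^d$ have diameter $O(n)$, where $n\gtrsim1$. Let $H$ be centred Gaussian on $D$ with covariance $w+\log\frac n{1+|i-j|}+O(1)$, where $w\ge-O(1)$. For $0\le\alpha<p$,*
$$\mathbb E\Big(n^{-d}\sum_{i\in D}{:}e^{\gamma H_i}{:}\Big)^\alpha\lesssim e^{\gamma^2\alpha(\alpha-1)w/2}.$$
*This also holds for $\alpha<0$ if $D$ is a cube of side comparable to $n$. For $\alpha\ge p$ and any $\epsilon>0$, it holds with an extra factor $n^{\psi(\alpha)+\epsilon}$.*

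*(b) Consider piecewise constant centred Gaussian fields on a bounded box, whose covariances are $O(1)+\big|\log|u-u'|\big|$ at most in modulus and converge almost everywhere. Their chaos measures converge in law to the chaos of the limiting covariance, jointly for finitely many parameters in $(0,\sqrt{2d})$.*

### 2.1 Frames and a change of measure

A *frame* consists of a list $A$ of $q$ sites, a scale $n$ and a probability vector $\rho$ on $\Lambda$:

| Regime | $A$ | $n$ | $\rho_i$ |
|---|---|---|---|
| I | empty (put $a=0$) | $N$ | $N^{-d}$ |
| II | $a,b$ | $\max(1,\lvert a-b\rvert)$ | $\propto(1+\lvert i-a\rvert^2/n^2)^{-d}$ |
| III | $a$ | $1$ | $\delta_{ia}$ |

Since $\sum\nu_i=1$, the expectation of an observable $F$ on $\mathcal E$ is the sum, over the frames of one row, of
$$Q(F)=\mathbb E\Big[F\prod_{a'\in A}\nu_{a'};\ \mathcal E\Big].$$

Fix a frame. Put $\Omega=\sum\rho_iX_i$, $v=\operatorname{Var}\Omega$, $\beta_i=v-\operatorname{Cov}(X_i,\Omega)$, and
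$$C_{ij}=\operatorname{Cov}(X_i-\Omega,X_j-\Omega)=K_{ij}-v+\beta_i+\beta_j .$$
Up to errors $O(1)$,
$$v=v_n,\qquad \beta_i=\log\Big(1+\frac{|i-a|}n\Big),\qquad C_{ia'}=\log_+\frac n{1+|i-a'|}\quad(a'\in A).\tag{7}$$
To see this, note that in every frame $\rho_j\lesssim n^{-d}(1+|j-a|/n)^{-2d}$. Moreover, $\log\frac{1+|i-j|}n$ differs from $\log(1+|i-a|/n)$ by at most
$$\log\Big(1+\frac{|j-a|}n\Big)+\log\frac{n+|i-j|}{1+|i-j|},$$
and both terms have bounded $\rho$-average in $j$. Averaging (1) once and twice gives (7).

Write $\sigma=n^d\,{:}e^{\gamma\Omega}{:}$ and $\ell_i=m_i/\sigma$, so that $M=\sigma|\ell|$. For $\vartheta>0$, let $\mathbb P^\vartheta$ have density proportional to $\sigma^\vartheta\prod_A\ell_{a'}$. Put $\xi=\log(\sigma/x)$ and $\chi(t)=e^{-\vartheta t}1_{t>0}$. Then, exactly,
$$Q(F)=\mathcal Z_\vartheta\;\mathbb E^\vartheta\Big[F\,V^\vartheta|\ell|^{\vartheta-q}\,\chi\big(\xi+\log(V|\ell|)\big)\Big],\tag{8}$$
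where $\mathcal Z_\vartheta=x^{-\vartheta}\mathbb E[\sigma^\vartheta\prod_A\ell_{a'}]$ is the Gaussian integral
$$\mathcal Z_\vartheta=x^{-\vartheta}n^{d(\vartheta-q)}\exp\Big\{\gamma^2\Big[\tfrac12\vartheta(\vartheta-1)v-(\vartheta-1)\sum_A\beta_{a'}+C_{ab}1_{q=2}\Big]\Big\}.\tag{9}$$

The tilt only shifts means. Under $\mathbb P^\vartheta$, the variable $\xi$ is normal with variance $\gamma^2v$ and mean
$$\bar\xi=\gamma^2\Big[(\vartheta-\tfrac12)v-\sum_A\beta_{a'}\Big]-\log(x/n^d).$$
Also,
$$X_i-\Omega=Y_i+\gamma\sum_AC_{ia'}-\gamma s\beta_i,\qquad \operatorname{Cov}(Y_i,Y_j)=C_{ij}-\tau\beta_i\beta_j,\tag{10}$$
with $Y$ centred Gaussian and $(s,\tau)=(\vartheta,0)$. Conditionally on $\xi$, (10) holds instead with
$$s=\vartheta+\frac{\xi-\bar\xi}{\gamma^2v},\qquad\tau=\frac1v .$$

Under the law (10), define for $k\ge1$
$$\ell^{(k)}_i=n^{-d}\,{:}e^{k\gamma Y_i}{:}\,\exp\Big\{k\gamma^2\Big[\sum_AC_{ia'}-(s-k)\beta_i-\tfrac12k\tau\beta_i^2\Big]\Big\}.\tag{11}$$
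Using $\operatorname{Var}Y_i=K_{ii}-v+2\beta_i-\tau\beta_i^2$, one finds $\ell^{(1)}=\ell$ and
$$(\ell_i)^k=n^{-d(k-1)}\,e^{\gamma^2k(k-1)(K_{ii}-v)/2}\,\ell_i^{(k)}.\tag{12}$$

### 2.2 Uniform moments

In regimes II and III, split $\Lambda$ into the shells
$$D_t=\big\{i:\ e^t\le(1+\operatorname{dist}(i,A))/n<e^{t+1}\big\},\qquad t\in\mathbb Z .$$

**Lemma 4.** *Fix $\theta\in[1/2,\infty)$ and use the frames of the corresponding regime. There is $\delta\in(0,1/4)$ such that the following holds under (10), uniformly over frames, over $|s-\theta|\le2\delta$, and over $\tau=0$ or $\tau=1/v\le1$:*
$$\mathbb E|\ell|^\alpha\lesssim1\qquad\text{for }|\alpha-(\theta-q)|\le2\delta .$$
*Moreover, the $\ell^{(k)}$-mass of $\bigcup_{|t|>t_0}D_t$ tends to zero in probability as $t_0\to\infty$, with the same uniformity. This applies to each $1\le k<\sqrt p$ in regime II, and to $k=1$ in regime III.*

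*Proof.* In regime I, $\beta$ is bounded and $0<\theta<p$, so Lemma 3(a) applies directly.

On $D_t$ with $t\ge0$, we have $\beta_i=t+O(1)$, $C_{ia'}=O(1)$ and $t\le v+O(1)$. Hence
$$\operatorname{Cov}(Y_i,Y_j)=t-\tau t^2+\log\frac{ne^t}{1+|i-j|}+O(1),\qquad t-\tau t^2\ge-O(1).$$
Apply Lemma 3(a) at scale $ne^t$, with parameter $k\gamma$. The terms containing $\tau$ add up to $-k^2\gamma^2\alpha^2\tau t^2/2\le0$. Thus, for $0<\alpha<p/k^2$,
$$\mathbb E\,\ell^{(k)}(D_t)^\alpha\lesssim\exp\Big\{\alpha t\Big[d-k\gamma^2s+\tfrac12k^2\gamma^2(\alpha+1)\Big]\Big\}.\tag{13}$$

Shells with $t<0$ occur only in regime II. Split each into the part nearer to $a$ and the part nearer to $b$. On either part $\beta_i=O(1)$ and $\sum_AC_{ia'}=|t|+O(1)$. Lemma 3(a), at scale $ne^t$ and with $w=|t|$, gives
$$\mathbb E\,\ell^{(k)}(D_t)^\alpha\lesssim\exp\Big\{\alpha|t|\Big[k\gamma^2-d+\tfrac12k^2\gamma^2(\alpha-1)\Big]\Big\}.\tag{14}$$

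*Regime II.* For $k=1$ and $s=p$, both brackets equal $\frac12\gamma^2(\alpha+1-p)$. Choose $\max(0,p-2)<\alpha<p-1$. The bounds then decay geometrically in $|t|$ for $s$ near $p$. Summing, by Minkowski's inequality or by subadditivity if $\alpha<1$, bounds all moments of order in $[0,\alpha]$.

For negative moments, keep only a cube in $\Lambda$ that contains $a$ and has side comparable to $n$. There the deterministic exponential in (11) is bounded below, and Lemma 3(a) applies.

For $1\le k<\sqrt p$, $s=p$ and $\alpha\downarrow0$, the brackets tend to $d-2dk+k^2\gamma^2/2$ and $k\gamma^2-d-k^2\gamma^2/2$. Both are negative, uniformly in this range of $k$. This proves the statement on remote shells.

*Regime III.* Put $\psi_+(\alpha)=\psi(\alpha)1_{\alpha\ge p}$. By the last part of Lemma 3(a), (13) with $k=1$ holds for all $\alpha>0$ with an extra factor $e^{t(\psi_+(\alpha)+\epsilon)}$. At $s=\theta$ and $\alpha=\theta-1$, the coefficient of $t$ is
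$$-\psi(\theta)+\psi_+(\theta-1)+\epsilon .$$
This is negative for small $\epsilon$, and remains so for nearby $s$ and $\alpha$. Sum as before. ∎

### 2.3 The contribution of one frame

Call a sequence of frames *interior* in the following cases:

- in regime I, always;
- in regime II, if $n\to\infty$, $\operatorname{dist}(a,\partial\Lambda)/n\to\infty$ and $(b-a)/n\to e$;
- in regime III, if $\operatorname{dist}(a,\partial\Lambda)\to\infty$.

Let $F$ be a bounded continuous function of $V$ and of the rescaled weights in Theorem 1. In regimes I and II it may also depend on finitely many of the rescaled power sums.

**Lemma 5.** *Take a sequence of frames with $v_n\to\infty$ and $\theta_n\to\theta$, in the regime corresponding to $\theta$. Put $B=\mathcal Z_{\theta_n}/(\gamma\theta_n\sqrt{2\pi v})$. Then $Q(1)\lesssim B$. For interior frames,*
$$Q(F)/B\to\mathbb E\big[V^\theta|L|^{\theta-q}F\big].$$
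*On the right, $V$ and $L$ are independent, $F$ is evaluated at the limit variables, and in regime II the direction $e$ is the given one.*

*Proof.* Use (8) with $\vartheta=\theta_n$. By (7), $\bar\xi=O(1)$. So the density of $\xi$, multiplied by $\gamma\sqrt{2\pi v}$, is at most one and tends to one pointwise. Also,
$$\chi\big(\xi+\log(V|\ell|)\big)\le e^{-\delta|\xi|}\,(V^\delta+V^{-\delta})\,(|\ell|^\delta+|\ell|^{-\delta}).$$
By Lemma 4 with $\tau=0$, the event $|\xi-\bar\xi|>\delta\gamma^2v$ contributes $O(e^{-\delta^2\gamma^2v})=o(v^{-1/2})$ to the expectation in (8).

On the complement, condition on $\xi$. Then $|s-\theta|\le2\delta$ eventually, so Lemma 4 with $\tau=1/v$ bounds the conditional expectation by $O(e^{-\delta|\xi|})$. This proves $Q(1)\lesssim B$ and allows dominated convergence in $\xi$.

Now take interior frames and fix $\xi$, so that $s\to\theta$ and $\tau\to0$. In regimes I and II put $u=(i-a)/n$. Riemann sums in (1), together with the uniform continuity of $f$, give
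$$v-v_n-f(a/T,a/T)\to-\kappa,\qquad \beta_i\to U(u)-\kappa,\qquad K_{ii}-v-\log n\to\kappa-g(0),\tag{15}$$
locally uniformly in $u$. Consequently $C_{ij}\to C(u,u')$ locally uniformly off the diagonal.

By Lemma 3(b) and (11), the measures $\ell^{(k)}$ converge jointly in law on bounded sets away from the marked points. The limits are nonzero subcritical chaos measures, and for $k=1$ the limit is (4). Lemma 4 removes the restriction to such sets. Since $K_{ii}-v-\log n$ is bounded on all of $\Lambda$, (12) gives the convergence of the power sums.

In regime III, the finite dimensional laws of $(\ell_{a+i})$ converge to those of $L$ by (1). Lemma 4 upgrades this to convergence in $\ell^1$. In all three regimes $\mathbb E|L|^{\theta-q}<\infty$ by Fatou's lemma.

For fixed $\xi$, the integrand in (8) equals $Fe^{-\vartheta\xi}|\ell|^{-q}1_{V|\ell|>e^{-\xi}}$, which is $O(V^q)$. For almost every $\xi$, the law of $V|L|$ has no atom at $e^{-\xi}$, so the conditional expectation converges. Integrating over $\xi$ and using $\int\chi=1/\vartheta$ completes the proof. ∎

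Since the lemma holds along arbitrary sequences, it holds uniformly over families of frames that satisfy its hypotheses uniformly.

### 2.4 The whole sample and the cluster

In regime I there is a single frame. Here $n_*=N$ and $T/N\to\infty$. By (9) and (15), $B\sim h_0e^{-\gamma^2\theta(\theta-1)\kappa/2}\Pi(N)$, and Lemma 5 gives (I).

In regime III, $n_*=1$. The computation of Lemma 5 with $|\ell|$ replaced by $1$ gives $\mathbb P(Vm_a>x)\sim B\,\mathbb EV^\theta$, uniformly in $a$. By (9), the values of $B$ at different sites are comparable. The sites within $\sqrt N$ of the boundary are therefore negligible, and summing Lemma 5 over the others gives (III). Finally, $|L|>L_0=1$.

### 2.5 The burst

Here $\theta_*\to p$, so $y\sim\mu v_*\to\infty$. Put $\mathcal P=(N/T)^de^{-py}$ and $\mathcal W=\int_JW$. We show which pairs $(a,b)$ contribute at order $\mathcal P\mathcal W$, and then sum over them.

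Differentiating (3) gives
$$(\log W)'(v)=\psi\Big(p+\frac{y-\mu v}{\gamma^2v}\Big)-\frac1{2v}.\tag{16}$$
So $W$ is asymptotically constant on intervals of bounded length where $\mu v\sim y$. We have $v_*\in J$, $W(v_*)=e^{-o(y)}$ and $|J|=\log N\to\infty$. Hence $\mathcal W\ge e^{-o(y)}$.

*Scales far from $y/\mu$.* Fix $\epsilon>0$. Use (8) with $\chi\le1$ and $\vartheta=p\pm\delta'$, where $\delta'\le\delta$. By (9) and Lemma 4 with $\tau=0$,
$$Q(1)\lesssim n^{-d}T^{-d}\,e^{-\vartheta y+\psi(\vartheta)v_n},\qquad \psi(p\pm\delta')=\pm\mu\delta'+\tfrac12\gamma^2\delta'^2 .$$
There are $O(N^dn^d)$ pairs with $v_n$ in a given unit interval. Take the upper sign when $\mu v_n<(1-\epsilon)y$, and the lower sign when $\mu v_n>(1+\epsilon)y$. For small $\delta'$ both sums are geometric, and their total is $O(\mathcal Pe^{-c'y})$ with $c'=c'(\epsilon)>0$.

The corresponding part of $\int W$ is also exponentially small in $y$, by (3). Both are negligible since $\mathcal W\ge e^{-o(y)}$. We may thus restrict to $|\mu v_n-y|\le\epsilon y$, with $\epsilon\to0$ sufficiently slowly.

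*Extreme scales and the boundary.* For the remaining pairs, $v_n\to\infty$ and $\theta_n\to p$ uniformly. Lemma 5, (9) and (3) give
$$Q(1)\lesssim n^{-2d}\Pi(n)\lesssim n^{-d}T^{-d}e^{-py}W(v_n).$$
A unit interval of values of $v_n$ thus contributes $O(\mathcal PW(v_n))$. This is $o(\mathcal P\mathcal W)$ by (16), because $v_n$ is within $O(1)$ of $J$ and $|J|\to\infty$.

So we may discard $n\le\omega$ and $n\ge N/\omega$, both from the sum and from $\mathcal W$, for some $\omega\to\infty$. The sites $a$ within $N/\sqrt\omega$ of the boundary contribute $O(\mathcal P\mathcal W/\sqrt\omega)$ and can be discarded too.

*The main term.* All remaining frames are interior. Insert (15) into (9), with $U(0)=0$ and $U(e)=\frac12\log2$. This gives
$$B\sim\frac{c_0}{p}\,h_a\,T^{-d}e^{-py}\,n^{-d}W(v_n),\qquad c_0=e^{-\gamma^2(p-2)(\log2+(p-3)\kappa)/2}.$$
By (16), summation over $b$ with weight $n^{-d}$ is a Riemann sum for $dv$ times surface measure on the unit sphere. Therefore, uniformly over sets $\Lambda'\subset\Lambda$ and intervals $I$,
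$$\mathbb E\big[F;\ a\in\Lambda',\ v_n\in I,\ \mathcal E\big]=\frac{c_0|S^{d-1}|}p\,T^{-d}e^{-py}\sum_{a\in\Lambda'}h_a\int_{I\cap J}W\ \ \mathbb E\big[V^p|L|^{p-2}F\big]+o(\mathcal P\mathcal W).$$
This contains every assertion of (II), with
$$c=\frac{c_0\,|S^{d-1}|}{p\mu}\;\mathbb E|L|^{p-2}.\tag{17}$$
As a check, for $d=1$ formula (17) gives $c=2$ at $p=2$ and $c=3\Gamma(1/3)^2/\Gamma(2/3)$ at $p=3$. Both agree with (6).

### 2.6 The single jump

Now $\log x/\log T\to\infty$. First let $V=1$, and use the frame of regime III at $a$, with no tilt. The assumptions on $g$ and $f$ give, for large $N$ and $i\ne a$,
$$\beta_i\gtrsim\log(1+|i-a|),\qquad C_{ii}+|K_{ii}-v|\lesssim\beta_i .$$
Put $\vartheta=\frac12+\log x/(\gamma^2v)\to\infty$. The density $\phi$ of $\xi=\log(m_a/x)$ satisfies $\phi(\xi)\le\phi(0)e^{-\vartheta\xi}$, and $\mathbb P(m_a>x)\sim\phi(0)/\vartheta$.

Condition on a value $\xi\ge-d\log N$. Then $\log\ell_i$ is normal, with variance $O(\beta_i)$ and mean at most $-\gamma^2\vartheta\beta_i/2$. Its exponential moment of order a small multiple of $\vartheta$ shows that
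$$\mathbb E\big[(\ell_i\wedge1)^{2\vartheta}\mid\xi\big]\le e^{-c'\vartheta^2\beta_i}\qquad(i\neq a).$$
Let $S=\sum_i(\ell_i\wedge1)\ge1$. By Minkowski's inequality, the conditional $L^{2\vartheta}$ norm of $S-1$ is exponentially small in $\vartheta$. Hence $\mathbb E[S^{2\vartheta}-1\mid\xi]\le\epsilon_N\to0$, uniformly in $a$ and $\xi$.

If $M>x$ and $m_a$ is the largest term, then $\xi\ge-d\log N$ and $M=m_aS$. The probability that this happens with $m_a\le x$ is at most
$$\phi(0)\int_0^\infty e^{\vartheta t}\min\Big(1,\frac{\epsilon_N}{e^{2\vartheta t}-1}\Big)dt=o\big(\mathbb P(m_a>x)\big).$$
For fixed $\eta\in(0,1)$, we also have $\mathbb P(m_a>x,\ S>1+\eta)=o(\mathbb P(m_a>x))$. The events $\{m_a>x,\ S\le1+\eta\}$ are disjoint, and each implies $\nu_a\ge1/(1+\eta)$. This proves (IV) for $V=1$.

For general $V$, apply this result at the level $x/V$, uniformly on $V\le\sqrt x$. The remaining values of $V$ are negligible, because $N^d\,\mathbb P(V>\sqrt x)\le e^{-c'\sqrt x}$ while $\mathbb P(Vm_a>x)\ge e^{-O(\log^2x)}$. Theorem 1 is proved. ∎

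## 3. Application to the multifractal random walk

### 3.1 Large excursions of prices

The returns of the MRW [3] are $r_i=\varepsilon_i\sqrt{m_i}$. The $\varepsilon_i$ are independent standard normals, independent of $X$, and
$$d=1,\qquad\gamma=2\lambda,\qquad K_{ij}=\log\frac T{1+|i-j|},\qquad N\le T .$$
Thus $p=1/(2\lambda^2)$ and $\mu=1-2\lambda^2$. Each return has unit variance and is fat tailed in the sense of [2].

The total return is $R=\sum r_i=Z\sqrt M$, where $Z$ is standard normal and independent of $X$. So $\{|R|>z\}$ is the event (2) with $V=Z^2$ and $x=z^2$, and Theorem 1 gives its probability whenever $z/\sqrt N\to\infty$.

Under that condition, regime II includes the whole range
$$\sqrt N\,(T/N)^{1-\lambda^2}\le z\le T^{1-\lambda^2}.\tag{18}$$
There, (5) and (6) give the explicit formula
$$\mathbb P(|R|>z)\sim\frac{2^p\,\Gamma(p+\frac12)}{\sqrt\pi}\,\frac{(2\pi)^{p-1}}{\Gamma(1-1/p)^p}\;NT^{p-1}z^{-1/\lambda^2}\int_J\mu W .$$

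Following [2], we measure concentration by the inverse participation ratio
$$I_k=\Big(\sum_iw_i^k\Big)^{1/(k-1)},\qquad w_i=r_i^2\Big/\sum_jr_j^2 .$$

**Theorem 6.** *Let $0<\lambda^2<1/2$, $k>1$, $N\to\infty$, $T\ge N$ and $z/\sqrt N\to\infty$. Condition on $|R|>z$.*

*(a) $I_k\to0$ in probability if and only if $\limsup\log z/\log T\le1-\lambda^2$. $I_k\to1$ in probability if and only if $\log z/\log T\to\infty$. If this ratio has a finite limit above $1-\lambda^2$, then $I_k$ converges in law to a variable with values in $(0,1)$.*

*(b) In regime I with $n=N$, and in regime II with $n=|a-b|$, the variable $n^{1-2k\lambda^2}I_k$ converges in law to a finite positive limit, provided $2k^2\lambda^2<1$.*

*(c) In regime II the burst lasts $n=T(z^2/T)^{-(1+o(1))/(1-2\lambda^2)}$ steps, with $o(1)$ in probability. In the sense of finite dimensional distributions,*
$$\frac1R\sum_{i\le Nt}r_i\Rightarrow1_{t\ge t_0},\qquad\frac1{\sqrt M}\sum_{i\le a+nt}r_i\Rightarrow\mathcal B\big(\widehat L(-\infty,t]\big).$$
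*Here $t_0$ is uniform on $[0,1]$, and $\mathcal B$ is Brownian motion on $[0,1]$ biased by $|\mathcal B(1)|^{1/\lambda^2}$, independent of $\widehat L$.*

In regime II the excursion therefore looks like a jump on the scale of the observation window. On its own scale it is a continuous path, and no single return carries a positive fraction of it.

*Proof.* Gaussian conditioning gives the representation
$$\varepsilon_i=\varepsilon_i'+\sqrt{\nu_i}\,(Z-Z'),\qquad Z'=\sum_j\sqrt{\nu_j}\,\varepsilon'_j,\tag{19}$$
where the $\varepsilon'_i$ are independent standard normals, independent of $(X,Z)$. It remains valid on $\mathcal E$, which depends only on $(X,Z)$.

*Regimes I and II.* Here $Z$ is tight. For $1\le k<\sqrt p$, Theorem 1 shows that $\|\nu\|_k$ has order $n^{-(1-1/k)(1-2k\lambda^2)}$. The quantity $(1-1/k)(1-2k\lambda^2)$ is strictly increasing in this range. Bounding $\max\nu_i$ by $\|\nu\|_{k'}$ with $k<k'<\sqrt p$, we get $\max_i\nu_i^k/\sum_j\nu_j^k\to0$.

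In particular $\max_i|\varepsilon_i-\varepsilon'_i|\to0$. The weak law for weighted sums then gives
$$\sum_i\nu_i^k|\varepsilon_i|^{2k}\Big/\sum_i\nu_i^k\to\mathbb E|\varepsilon'_1|^{2k}.$$
Using this for $k$ and for $1$ proves (b). Since $(\max w_i)^{k/(k-1)}\le I_k\le\max w_i$, it follows that $I_k\to0$ for every $k>1$.

Given $(X,Z)$, the partial sums of $r_i/\sqrt M$ are the values, at times $\sum_{j\le i}\nu_j$, of a Brownian bridge from $0$ to $Z$. The measure $\widehat L$ has no atoms, $a/N$ becomes uniform, and $n/N\to0$. Section 2.5 shows that $\mu v_n\sim y$. This proves (c).

*Regime III.* By (19), the sequence $r_{a+i}/\sqrt M$ converges in law in $\ell^2$. Given the limiting weights and $Z$, its coordinates are normal with variances $\widehat L_i(1-\widehat L_i)>0$. They are almost surely all nonzero, so the limit of $I_k$ lies in $(0,1)$.

*Regime IV.* By (19),
$$\mathbb E\big[\|r/\sqrt M-Z\nu\|_2^2\ \big|\ X,Z\big]=1-\sum_i\nu_i^2\to0 .$$
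Conditioning on $\mathcal E$ increases $|Z|$ stochastically, so $1/|Z|$ is tight. Hence $\max w_i\to1$ and $I_k\to1$.

Finally, $\theta_*>p$ exactly when $z>T^{1-\lambda^2}$, and then $\theta_*=\frac12+\log z/(2\lambda^2\log T)$. Passing to subsequences gives (a). ∎

### 3.2 On the role of time ordering

Reshuffling an infinitely long record produces independent returns $\tilde r_i$ with the law of $r_1$. Let $\tilde R$ be the sum of $N$ of them.

**Proposition 7.** *Let $N\to\infty$, $T\ge N$, $z^2\ge NT^\epsilon$ for some $\epsilon>0$, and $\log z=O(\log T)$. Then $\mathbb P(|\tilde R|>z)\sim N\,\mathbb P(|r_1|>z)$, and conditionally on this event $I_k\to1$ in probability.*

*Proof.* We use the classical truncation argument. Write $\tilde R^2=V\tilde M$ as before, and consider first the event $\tilde M>x$ with $x=z^2$.

The index $\theta_1$ is bounded. Hence the lognormal tail satisfies $\mathbb P(m_1>x)\ge T^{-O(1)}$, and $\mathbb P(m_1>\eta x)\le\eta^{-O(1)}\mathbb P(m_1>x)$ for $0<\eta<1$. Also $N\mathbb P(m_1>x)\le N/x\to0$.

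Fix $\eta,\eta'\in(0,1)$. By these bounds, the probability that two terms exceed $\eta'x$ is $o(N\mathbb P(m_1>x))$. By Chernoff's bound, the terms below $\eta'x$ sum to more than $\eta x$ with probability at most $(eN/\eta x)^{\eta/\eta'}$. This too is negligible when $\eta'$ is small.

Outside these two events, $\tilde M\le\max_i\tilde m_i+\eta x$. Letting $\eta\to0$ gives $\mathbb P(\tilde M>x)\sim N\mathbb P(m_1>x)$, and shows that the largest weight tends to one.

Apply this at the level $x/V$ for $T^{-C}\le V\le T^{\epsilon/2}$, with $C$ large. Smaller values of $V$ are negligible by Markov's inequality, and larger ones by the Gaussian tail. The passage to $I_k$ is the same as in regime IV above. ∎

The comparison is simplest for $T=N$ and $z=N^\zeta$ with $\zeta>1/2$. By (3), Theorem 1 and Proposition 7,
$$-\frac{\log\mathbb P(|\tilde R|>z)}{\log N}\to\frac{2\zeta-1+(\zeta-1+\lambda^2)^2}{2\lambda^2},\qquad-\frac{\log\mathbb P(|R|>z)}{\log N}\to\frac{2\zeta-1+(\zeta-1+\lambda^2)_+^2}{2\lambda^2}.$$
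For $\zeta<1-\lambda^2$, time ordering replaces the reshuffled rate function by its tangent through the typical point $(1/2,0)$, as in a Maxwell construction.

Along this tangent, the ordered series has $I_k\to0$ and the reshuffled one has $I_k\to1$. The excursion is also more likely in the ordered series, by a power of $N$. These are asymptotic counterparts of the reduction and amplification effects reported in [2].

## 4. Conclusions

Logarithmic correlations delay the concentration of large deviations, and they let it set in gradually. The condensate shrinks through all the scales of the sample, keeping a universal shape that is independent of $f$ and $g$. Lattice details enter the shape only when it reaches microscopic size, and a single variable dominates only beyond every power of the correlation length.

For the parameters simulated in [2], namely $N=60$, $T=10^5$ and $\lambda^2=0.03$, the lower threshold in (18) is about $1300$ standard deviations. Our results are asymptotic, but this suggests that the large excursions in that simulation belong to regime I, where the deviation is shared by the whole window.

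We have not treated $\gamma^2\ge2d$, non-Gaussian cascades, or returns whose noise $\varepsilon_i$ is itself fat tailed. In the last case, bursts would have to compete with true jumps.

## Appendix A. Proof of Lemma 3

We use three standard results [4, 5, 18].

1. Kahane's inequality: increasing the covariance pointwise increases the expectation of convex functions of the chaos mass, and decreases that of concave ones.
2. On any box there is a log-correlated field with martingale cutoffs of covariance $-\log(|u-u'|+1/n)+O(1)$. The chaos mass of a cube has finite moments of every real order $\alpha<p$, uniformly in the cutoff.
3. Shamov's approximation theorem [18]: suppose jointly Gaussian fields converge in probability against test functions, their covariances converge in measure to that of the limit, and their chaos masses are uniformly integrable. Then their chaos measures converge in probability to the chaos of the limit.

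*(a)* Extend $H$ to be constant on lattice cells and rescale by $n$. Compare it, using 1, with the field in 2 plus an independent Gaussian of variance $\max(w,0)$. Bounded discrepancies are absorbed by adding independent Gaussians of bounded variance on either side. This proves the claims for $\alpha<p$.

For $\alpha\ge p$, the same comparison reduces the claim to $w=0$. We argue by induction on $\lfloor\alpha-p\rfloor$. If $S$ denotes the normalized sum, a Gaussian shift gives
$$\mathbb ES^\alpha=n^{-d}\sum_{a\in D}\mathbb E\Big(n^{-d}\sum_{i\in D}e^{\gamma^2\operatorname{Cov}(H_i,H_a)}\,{:}e^{\gamma H_i}{:}\Big)^{\alpha-1}.$$
Split the inner sum into $O(\log(2+n))$ shells on which $1+|i-a|$ is comparable to $ne^{-t}$. Apply the bound of order $\alpha-1$ at scale $ne^{-t}$, with $w=t$. The moment of each shell is at most a constant times
$$e^{\psi(\alpha)t}\,(ne^{-t})^{\psi_+(\alpha-1)+\epsilon/2}\lesssim n^{\psi(\alpha)+\epsilon/2}.$$
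Summing the shells costs only a power of $\log(2+n)$.

*(b)* The kernels converge in $L^2$ by domination. So the covariance operators converge in norm, and so do their square roots. Realize all the fields by applying these square roots to a single white noise. By 1 and 2, the masses have a bounded moment of some order greater than one. Result 3 gives convergence in probability for each parameter, and hence joint convergence. ∎

## Appendix B. Proof of Corollary 2

*Part (b), and (a) for a cube with $\varphi=1$.* Average the field over cells of side $1/N$. The averages satisfy (1) with $T=N$ and $g(i)=\mathbb E\log|i+u-u'|$, where $u,u'$ are independent and uniform in the unit cube. We have $g(i)>g(0)$, because the difference of two distinct uniform laws has positive logarithmic energy. By Lemma 3(b), $N^{-d}\sum m_i\delta_{i/N}\Rightarrow\mathcal M$.

Fix a bounded continuous function of the three variables in (b). Given $t$, choose a continuity point $t'\in(t,t+1)$ of the law of $|\mathcal M|$ with $\mathbb P(t<|\mathcal M|\le t')\le t^{-p-1}$. Since $\mathcal M$ has no atoms, the lattice expectation of the test function on $\{M>t'N^d\}$ converges to its continuum counterpart as $N\to\infty$.

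Choose $N$ so that the two differ by at most $t^{-p-1}$ and $\log N\ge\log^2t$. Along this sequence $\theta_*=p$ and $\int_J\mu W\to1$. Theorem 1(II) gives both claims, and scaling extends the tail formula to every cube in $D$.

*Part (a) in general.* Take finitely many small disjoint closed cubes in $O$. For two of them, $O_1$ and $O_2$, and for $p/2<\alpha<p$, we claim that
$$\mathbb E\big[\mathcal M(O_1)^\alpha\mathcal M(O_2)^\alpha\big]<\infty .$$
The covariance between the two cubes is at most some constant $C>0$. Consider two modified fields:

- the given field, plus an independent $N(0,C)$ variable on each cube;
- independent copies of its two restrictions, plus one common $N(0,C)$ variable.

Their covariances agree within each cube, and the second is larger across the cubes. The function $(s_1,s_2)\mapsto s_1^\alpha s_2^\alpha$ has a positive mixed derivative. Gaussian interpolation for the mollified fields, followed by Fatou's lemma, bounds the first mixed moment by the second, which is finite. This proves the claim.

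It follows that two cubes both have mass of order $t$ with probability $o(t^{-p})$. So the tail constants of the cubes add.

Let $O'$ be the open remainder. Let $\mathcal M'$ be the chaos with covariance $C'-\log|u-u'|$, with $C'$ large enough that this is a covariance on $D$ and dominates the given one. Wong's theorem [8, Theorem 1.1] states that (a) holds when $f$ is a difference of covariances of continuous Gaussian fields, so it applies to $\mathcal M'$. By Kahane's inequality,
$$\mathbb P(\mathcal M(O')>2t)\le t^{-1}\,\mathbb E(\mathcal M'(O')-t)_+\lesssim(|O'|+o(1))\,t^{-p}.$$
Bound $\varphi$ above and below by constants on each cube. Letting the mesh and $|O'|$ tend to zero proves (a).

*Part (c).* We may pass to subsequences. Regime I cannot occur when $T=N$. In regime II, use (5) and the Gaussian limit of $\mu W$.

In regimes III and IV, the argument of $\Phi$ tends to $-\infty$. By Theorem 1 and Markov's inequality, the left side is $O(t^{-\delta}N^{\psi(p+\delta)})$. This tends to zero for small $\delta$, because $\liminf\log t/\log N>\mu$. ∎
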